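# Sharp Learnability Thresholds for Message Passing Networks on Mixtures of Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the Lipschitz constants of a message passing neural network (MPNN) must be for it to classify graphs sampled from a mixture of graphons. The graphs are simple and undirected, with $N$ nodes and degree scale $d\asymp N^{1-\alpha}$, for any $\alpha\in[0,1)$. The networks have depth and width independent of $N$, and receive neither node identifiers nor random features. The product of their Lipschitz constants has two thresholds, both sharp in the exponent. Below $\sqrt N$, MPNNs solve exactly the mixtures whose templates are separated by the Weisfeiler–Leman test. Above $\sqrt N$, they solve all mixtures of stochastic block models. Above $\sqrt{Nd}$, the square root of the number of edges, they solve all mixtures, and below it they do not. In the last regime MPNNs are universal: a network of fixed size estimates any cut-continuous function of the underlying graphon, uniformly over all graphons. Classes at positive cut distance can then be learned from a number of examples that does not depend on $N$.

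## 1 Introduction

Message passing neural networks are the standard architecture for learning on graphs. In each layer, a node sums messages from its neighbors and updates its feature. For graph classification, the final features are averaged and passed to a classifier.

Much of the theory of MPNNs on large graphs assumes that the graphs are sampled from graphons. Maskey, Kutyniok and Levie (2024) study a *mixture of graphons*, in which every class has a template and the data are sparse, noisy samples of the templates. They give generalization bounds that grow with the Lipschitz constants of the network and decay with the number of nodes. This suggests that larger graphs permit more complex networks. We ask which classification problems this additional complexity can solve.

### 1.1 Generalization and Expressivity on Large Graphs

A generalization bound gives a small test error only if some network in the hypothesis class has small risk. If the Lipschitz constants stay fixed as $N\to\infty$, the network converges to a continuous MPNN on the template. That limit cannot separate templates that are equivalent under the Weisfeiler–Leman test (1-WL). For example, it cannot tell an Erdős–Rényi model from two equal communities with the same average degree.

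The sampled graphs, however, are not regular. Their degrees fluctuate, and a network with large Lipschitz constants can amplify the fluctuations. We show that this removes the 1-WL obstruction entirely, and we find how much amplification is needed.

### 1.2 Main Contribution

We call the product $\Lambda$ of the Lipschitz constants of a network its *gain*. For networks of fixed depth and width, we prove the following, up to factors $N^{o(1)}$ in the thresholds.

| Gain | Mixtures that can be classified with arbitrarily small risk |
|---|---|
| $\Lambda\ll\sqrt N$ | exactly those whose templates are separated by 1-WL |
| $\sqrt N\ll\Lambda\ll\sqrt{Nd}$ | all mixtures of block models, but not all mixtures |
| $\Lambda\gg\sqrt{Nd}$ | all mixtures |

The graphons and signals need only be measurable. There is no assumption on dimension, smoothness or minimal degree. In the dense case, we require the edge probabilities to be bounded away from $1$.

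The proofs rest on two ideas. First, high-frequency sinusoids of the node degrees behave like random features that are independent of the graph. From them, an MPNN can compute a weak regularity partition. Second, an MPNN on the graph is very close to the same MPNN on a branching process, even when the receptive field of a node is the whole graph. This gives both lower bounds.

### 1.3 Related Work

**Convergence and generalization of GNNs.** Convergence to continuous networks is studied by Keriven et al. (2020), Ruiz et al. (2020) and Maskey et al. (2022, 2024). In the last two works, the squared product of the Lipschitz constants is multiplied by a factor that is at least $1/N$. Graph size therefore compensates for complexity there only within our first regime. Distribution-free bounds for fixed Lipschitz constants are given by Levie (2023), Rauchwerger et al. (2025) and Amran et al. (2026).

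**Expressivity on random graphs.** Continuous MPNNs have exactly the separation power of 1-WL (Grebík and Rocha, 2022; Böker et al., 2023; Rauchwerger et al., 2025). The closest works to ours are the following two.

- Magner et al. (2020) exhibit graphons that a class of norm-bounded convolutional networks cannot distinguish. They ask whether more general nonlinear networks can distinguish every well-separated pair.
- Keriven et al. (2021) add $N$ node identifiers and prove universality on particular families of graphons. They leave a general universality theorem open.

Theorem 2.2 gives such a theorem for ordinary MPNNs.

Other routes to universality use higher-order tensors (Herbst and Jegelka, 2025), or random features with networks that depend on a bound on the graph size (Abboud et al., 2021). With size-independent Lipschitz constants, random features do not give universality across sizes (Nerem et al., 2026). Exact color refinement identifies almost every graph (Babai et al., 1980), but this does not determine the gain needed by a network of fixed width.

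**Techniques.** Our construction combines the randomized range finder (Halko et al., 2011) with weak regularity (Frieze and Kannan, 1999). Kanatsoulis and Ribeiro (2024) probe graphs with external random inputs, and Chen et al. (2019) use degree inputs and power iterations for community detection. Prescribing the trajectory of a node comes from the dynamic cavity method (Kanoria and Montanari, 2011). The link between 1-WL and branching processes appears in Hladký et al. (2024).

## 2 MPNNs and Learnability on Mixtures of Graphons

Feature spaces carry the maximum norm, and $L_g$ is the Lipschitz constant of a map $g$. All estimates are for sufficiently large $N$.

### 2.1 Random Graph Models

Fix $\alpha\in[0,1)$ and $\rho_0\in(0,1]$, with $\rho_0<1$ if $\alpha=0$. Put
$$\rho=\rho_0N^{-\alpha},\qquad d=\rho N .$$

**Definition 2.1.** A *graphon-signal* $(W,f)$ consists of a standard probability space $(\chi,\mu)$, a symmetric measurable $W:\chi^2\to[0,1]$, and a measurable $f:\chi\to[-1,1]^F$. It is a *block model* if $\chi$ is finite. To sample a graph $G$ on $[N]$, draw independent latent points $X_v\sim\mu$, join each pair $u\ne v$ independently with probability $\rho W(X_u,X_v)$, and give $v$ the signal $\mathbf f_v=f(X_v)$.

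The *cut distance* $\delta_\square$ between $(W,f)$ and $(W',f')$ is the infimum, over couplings of the two spaces, of
$$\sup_{S,S'}\Big|\int_{S\times S'}(W-W')\Big|+\int\|f-f'\|_\infty .$$
Graphon-signals at distance zero generate the same random graphs.

### 2.2 Message Passing Neural Networks

**Definition 2.2.** An MPNN $\Theta$ of depth $T$ consists of Lipschitz maps $\Phi^t,\Psi^t$, $t\le T$, and $\Upsilon$. It computes $h_v^0=\mathbf f_v$ and
$$h_v^t=\Psi^t\Big(h_v^{t-1},\frac1d\sum_{u\sim v}\Phi^t(h_v^{t-1},h_u^{t-1})\Big),\qquad \bar h(G)=\frac1N\sum_vh_v^T,\qquad \Theta(G)=\Upsilon(\bar h(G)).$$
Its *width* is the largest dimension of a feature or message. With $[g]=\max\{1,L_g,\|g(0)\|_\infty\}$, its *gain* is
$$\Lambda(\Theta)=\max\{1,L_\Upsilon\}\prod_{t=1}^T[\Phi^t][\Psi^t].$$

This is normalized sum aggregation, with the normalization adapted to the sparsity.

### 2.3 Continuous MPNNs and the 1-WL Test

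The *continuous MPNN* on $(W,f)$ replaces the aggregation at $x$ by integration against $W(x,\cdot)\mu$, and the final average by integration against $\mu$. The 1-WL colors are
$$\mathrm{col}_0(x)=f(x),\qquad \mathrm{col}_t(x)=\big(\mathrm{col}_{t-1}(x),\ (\mathrm{col}_{t-1})_*(W(x,\cdot)\mu)\big).$$
Two graphon-signals are *1-WL equivalent* if $\mathrm{col}_t$ has the same law in both, for every $t$.

### 2.4 Graph Classification Setting

A *mixture* consists of templates $(W^j,f^j)$, $j\le\Gamma$, at pairwise positive cut distance, and class probabilities $\gamma_j>0$. An example is a random class $j$ together with a graph $G$ sampled from its template. For scores $s\in\mathbb R^\Gamma$, we use the ramp loss and the risk
$$\mathcal L(s,j)=\min\Big\{1,\big(1-s_j+\max_{i\ne j}s_i\big)_+\Big\},\qquad R_{\exp}(\Theta)=\mathbb E\,\mathcal L(\Theta(G),j).$$
This loss is $2$-Lipschitz and dominates the classification error. Its margin fixes the scale of the output, without which a bound on the gain would have no content.

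**Definition 2.3.** A mixture is *solvable at exponent $\beta$* if for every $\varepsilon>0$ there are $T$ and $q$ such that, for all large $N$, some MPNN of depth $T$, width at most $q$ and gain at most $N^\beta$ has risk at most $\varepsilon$.

### 2.5 The Main Results

Our hard example lives on the sphere $\mathbb S^2$, with the uniform measure and zero signal:
$$W_\pm(x,y)=\tfrac12+\tfrac12\,(x_1y_1-x_2y_2\pm x_3y_3).\tag{1}$$
The nonzero eigenvalues are $\frac12,\frac16,-\frac16,\pm\frac16$. Hence the triangle densities are $\frac18\pm\frac1{216}$, and the cut distance is positive.

**Theorem 2.1 (Thresholds).**

1. If $0<\beta<\frac12$, a mixture is solvable at exponent $\beta$ if and only if no two templates are 1-WL equivalent.
2. If $\frac12<\beta<1-\frac\alpha2$, every mixture of block models is solvable at exponent $\beta$, but the balanced mixture of $W_+$ and $W_-$ is not.
3. If $\beta>1-\frac\alpha2$, every mixture is solvable at exponent $\beta$.

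This follows from the next two theorems and Propositions 4.1 and 4.2.

**Theorem 2.2 (Universality).** Let $\tau$ be a $\delta_\square$-continuous map from graphon-signals to $\mathbb R^\Gamma$. Let $\varepsilon>0$ and $\beta>1-\frac\alpha2$. There is a width $q$ such that, for all large $N$, some MPNN $\Theta_N$ of depth $\lceil\frac1{1-\alpha}\rceil+2$, width at most $q$ and gain at most $N^\beta$ satisfies
$$\sup_{(W,f)}\ \mathbb E\,\|\Theta_N(G)-\tau(W,f)\|_\infty\le\varepsilon .$$
The maps that define $\Theta_N$ depend on $N$ only through two scalar parameters.

For example, on dense samples, three layers suffice to estimate the density of any fixed subgraph.

**Theorem 2.3 (Lower bounds).** There is $C=C(T,\alpha,\rho_0)$ such that every MPNN of depth $T$, width $q$ and gain $\Lambda$ satisfies the following.

1. If templates $j\ne j'$ are 1-WL equivalent, then
$$R_{\exp}(\Theta)\ge\min\{\gamma_j,\gamma_{j'}\}-\frac{C\Lambda\sqrt q\,\log^3N}{\sqrt N}.$$
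2. For the balanced mixture of $W_+$ and $W_-$,
$$R_{\exp}(\Theta)\ge1-\frac1{\sqrt2}-\frac{C\Lambda\sqrt q\,\log^3N}{\sqrt{Nd}}-o(1),$$
where the last term does not depend on $\Theta$.

The thresholds are thus unchanged for widths $N^{o(1)}$. The condition $\alpha<1$ is necessary for universality. At $\alpha=1$, distinct block models can generate contiguous random graphs (Mossel et al., 2015), and then no classifier has vanishing error.

**Convention.** A graph is *tame* if all its degrees are at most $4d$. An event is *negligible* if its probability decays faster than every power of $N$. Each proof involves polynomially many nodes, whose degrees are sums of independent indicators with mean at most $2d$. By Chernoff's inequality, failure of tameness is negligible. The quantities whose expectations we take are bounded by fixed powers of $N$, so we discard negligible events without further comment.

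## 3 Convergence of Graph MPNNs to MPNNs on Random Trees

Node features fluctuate around the continuous MPNN at scale $d^{-1/2}$. This is too coarse for Theorem 2.3, so we use a reference object that retains these fluctuations. In this section and in Appendices B and C, constants depend only on $T,\alpha,\rho_0$.

Call an MPNN *normalized* if all $\Phi^t,\Psi^t$ are $1$-Lipschitz and bounded by $B=9^T$.

**Lemma 3.1.** On tame graphs, every MPNN $\Theta$ is a $\Lambda(\Theta)$-Lipschitz function of the pooled feature $\bar h$ of a normalized MPNN with the same depth and width.

*Proof.* Let $\lambda_t=\prod_{s\le t}[\Phi^s][\Psi^s]$. Replace $\Phi^t$ and $\Psi^t$ by
$$\frac{\Phi^t(\lambda_{t-1}a,\lambda_{t-1}b)}{\lambda_{t-1}[\Phi^t]}\qquad\text{and}\qquad\frac{\Psi^t(\lambda_{t-1}a,\lambda_{t-1}[\Phi^t]b)}{\lambda_t}.$$
The new features are $h^t/\lambda_t$. The new maps are $1$-Lipschitz and have norm at most $1$ at the origin. By induction, their values in layer $t$ on a tame graph are bounded by $9^t$. Clipping all coordinates to $[-B,B]$ therefore changes nothing on such graphs. ∎

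We now allow independent latent points with different laws, $X_v\sim\mu_v$. This includes conditioning on the latent points. Define a random tree $\mathcal T(x)$ whose root has latent point $x$. A node at $x'$ draws, independently for each $u\in[N]$, a candidate $x''\sim\mu_u$, and keeps it as a child with probability $\rho W(x',x'')$. Signals are given by $f$. We write $h^T(\mathcal T)$ for the final feature of the root.

**Theorem 3.1.** Let $\sigma=(Nd)^{-1/2}$ if all $\mu_v$ are point masses, and $\sigma=N^{-1/2}$ otherwise. Every normalized MPNN of width $q$ satisfies
$$\mathbb E\,\Big\|\bar h(G)-\frac1N\sum_v\int\mathbb E\,h^T(\mathcal T(x))\,d\mu_v(x)\Big\|_\infty\le C\sqrt q\,\sigma\log^3N .$$

The proof is in Appendix B. It cannot match neighborhoods with trees, since $d^T$ may be much larger than $N$. Instead, it makes the neighbors of a node independent in $O(\log^2N)$ small steps.

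*Proof of Theorem 2.3(1).* Take all $\mu_v=\mu$. A node at $x$ has a binomial number of children, with parameters $N$ and $\rho\int W(x,\cdot)\,d\mu$. Their colors $\mathrm{col}_{t-1}$ are independent, with law proportional to the measure recorded in $\mathrm{col}_t(x)$. By induction, $\mathrm{col}_t(x)$ determines the law of the first $t$ generations of $\mathcal T(x)$ with their signals.

The centering term in Theorem 3.1 is therefore the same for the two templates. Samples $G,G'$ from them satisfy $\mathbb E\|\bar h(G)-\bar h(G')\|_\infty\le C\sqrt{q/N}\log^3N$. Now apply Lemma 3.1 and
$$\mathcal L(s,j)+\mathcal L(s',j')\ge1-2\|s-s'\|_\infty\qquad(j\ne j').\tag{2}$$
This inequality holds because one of $\mathcal L(s,j)$ and $\mathcal L(s,j')$ equals $1$. ∎

Part (2) is proved in Appendix C. For the graphons (1), the pooled feature depends on the latent sample, to precision about $(Nd)^{-1/2}$, only through the lengths of the projections of its mean onto the positive and negative eigenspaces. The laws of these lengths under $W_+$ and $W_-$ overlap.

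## 4 Universality and Generalization of MPNNs with Large Gain

Vectors on $[N]$ carry the inner product and $L^p$ norms of the uniform probability measure. Matrices carry the operator norm $\|\cdot\|$ and the usual Frobenius norm $\|\cdot\|_{\mathrm F}$. Let $\mathbf A$ be the adjacency matrix, and put
$$\mathbf W=(W(X_u,X_v))_{u,v},\qquad \mathbf P=\mathbf W/N,\qquad\mathbf M=\mathbf A/d,\qquad\mathbf E=\mathbf M-\mathbf P .$$
By Lemma E.3, $\|\mathbf E\|\le Cd^{-1/2}$ with probability at least $1-N^{-3}$. On tame graphs, $\|\mathbf M\|\le4$.

### 4.1 Reading a Block Model from Node Features

Let $z_v\in\mathbb R^n$ be node features that include $\mathbf f_v$, and let $J\in\mathbb N$. For $a$ in the grid $\mathcal A=(J^{-1}\mathbb Z\cap[-J,J])^n$, let $\varphi_a$ be the multilinear hat function at $a$, composed with clipping to $[-J,J]^n$. These functions form a Lipschitz partition of unity.

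Give $(v,a)\in\Omega=[N]\times\mathcal A$ the mass $\varphi_a(z_v)/N$. The points with a common $a$ form a *part*. Let $\Pi$ be conditional expectation given $a$, and let $\bar y$ be the conditional expectation of $y$ given $v$. Define the *defect*
$$\mathrm{def}_J(z)=\max_{S\subseteq\Omega}\|\mathbf P\bar y_S\|_2,\qquad y_S=\mathbb 1_S-\Pi\mathbb 1_S .$$
We have $\|\bar y_S\|_2\le1$. Every vector $x$ on $[N]$, viewed as a function on $\Omega$, satisfies
$$|\langle x,\bar y_S\rangle|\le\|x-\Pi x\|_1.\tag{3}$$
If $x$ is a coordinate of $z$, its clipped version is within $1/J$ of a constant on each part. Clipping changes $x$ by at most $\|x\|_2^2/J$ in $L^1$. Hence
$$\|x-\Pi x\|_1\le2(1+\|x\|_2^2)/J.\tag{4}$$

**Lemma 4.1.** For every continuous $\tau$ and $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. For all $n$ and $J\ge1/\varepsilon'$, there are one layer and a map $\Upsilon$, independent of $N$, whose output $\hat\tau$ on the features $z$ satisfies
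$$\mathbb E\|\hat\tau-\tau(W,f)\|_\infty\le\varepsilon+2\|\tau\|_\infty\,\mathbb P(\mathrm{def}_J(z)>\varepsilon')+o(1),$$
uniformly in $(W,f)$ and $z$.

*Proof.* Send the messages $(\varphi_b(z_u))_b$. An update that multiplies bounded quantities, followed by pooling, computes on tame graphs
$$w_a=\langle\varphi_a(z),\mathbf 1\rangle,\qquad g_a=\langle\varphi_a(z),\mathbf f\rangle,\qquad e_{ab}=\langle\varphi_a(z),\mathbf M\varphi_b(z)\rangle .$$
Clipping the factors to $[-4,4]$ makes this update globally Lipschitz.

Let $\mathcal K$ be the compact set of triples in which $w$ is a probability vector, $\|g_a\|_\infty\le w_a$, and $0\le e_{ab}=e_{ba}\le w_aw_b$. A triple defines a block model with masses $w_a$, signals $g_a/w_a$ and densities $e_{ab}/(w_aw_b)$, omitting empty blocks. This model depends continuously on the triple, since blocks of small mass contribute little to the cut distance. Choose a Lipschitz $\Upsilon$, bounded by $\|\tau\|_\infty$, that approximates $\tau$ of this model within $\varepsilon/2$ on $\mathcal K$.

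Replacing $\mathbf M$ by $\mathbf P$ changes $e$ by at most $\|\mathbf E\|$. The resulting triple lies in $\mathcal K$ and describes the average of $(\mathbf W,\mathbf f)$ over the parts. View $\mathbf P$ as the self-adjoint operator $y\mapsto\mathbf P\bar y$ on $L^2(\Omega)$. Since
$$\mathbf P-\Pi\mathbf P\Pi=\mathbf P(I-\Pi)+(I-\Pi)\mathbf P\Pi,$$
this average is within cut distance $2\,\mathrm{def}_J(z)+2/J$ of $(\mathbf W,\mathbf f)$. Lemma E.1 and the uniform continuity of $\tau$ finish the proof. ∎

### 4.2 Degrees as Random Features

Let $D_v$ be the degree of $v$. Fix $0<\kappa<\min\{\beta-1+\frac\alpha2,\frac{1-\alpha}2\}$, and set
$$t=\Big\lceil\frac1{1-\alpha}\Big\rceil,\qquad\nu=\Big\lceil\frac5\kappa\Big\rceil,\qquad\theta=\frac{N^\kappa}{\sqrt d},\qquad Q_v=\Big(\frac{D_v}d\Big)^\nu .$$
For $k=1,\dots,K$, define
$$\xi_k(v)=Q_v\,e^{\mathrm ik\theta D_v},\qquad z_k=\sqrt N\,\mathbf M^t\xi_k .$$
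The factor $Q_v$ suppresses nodes whose degree is too small to produce a random phase. Put $\mathbf Q=\mathrm{diag}(Q_v)$ and $\Xi=\frac1K\sum_k\xi_k\xi_k^*-\mathbf Q^2$.

**Lemma 4.2.** There is $C$, independent of $K$, such that for each fixed $K$, uniformly over graphons,
$$\mathbb E\|z_k\|_2^2\le C+o(1),\qquad\mathbb E\|\mathbf M^t\,\Xi\,\mathbf M^t\|_{\mathrm F}^2\le C/K+o(1).$$

Independent uniform phases would give the same bounds. The proof, in Appendix D.1, shows that the dependence of the phases on the graph has no effect on these moments.

*Proof of Theorem 2.2.* The first layer sends the message $1$, obtains $s=D_v/d$, clips it to $[0,4]$, and outputs the real and imaginary parts of $s^\nu e^{\mathrm ik\theta ds}$. Its Lipschitz constant is $O(\theta d)$. The next $t$ layers apply $\mathbf M$, and the last of them multiplies by $\sqrt N$. The signal is carried along. We finish with Lemma 4.1 for $z=(\mathbf f,z_1,\dots,z_K)$.

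For fixed $K$ and $J$, the width is fixed and the gain is $O(N^\kappa\sqrt{Nd})\le N^\beta$. Only the scalars $\theta d$ and $\sqrt N$ depend on $N$. It remains to make the defect small.

Let $y=\bar y_S$ and $x=\mathbf M^ty$. By the definition of $\Xi$ and by (3),
$$\|\mathbf Qx\|_2^2=\frac1K\sum_k|\langle z_k,y\rangle|^2-\langle y,\mathbf M^t\Xi\mathbf M^ty\rangle\le\mathcal E,$$
where
$$\mathcal E=\frac1K\sum_k\|z_k-\Pi z_k\|_1^2+\|\mathbf M^t\Xi\mathbf M^t\|_{\mathrm F}.$$
On a tame graph, the Cauchy–Schwarz inequality in each row, followed by Hölder's inequality, gives
$$\|\mathbf Mx\|_2^2\le\frac4N\sum_u\frac{D_u}d\,x_u^2\le4\,\|\mathbf Qx\|_2^{1/\nu}\|x\|_2^{2-1/\nu}\le C\mathcal E^{1/(2\nu)}.$$
Since $\mathbf M$ is symmetric and $\|y\|_2\le1$, we have $\|\mathbf My\|_2\le\|\mathbf M^{t+1}y\|_2^{1/(t+1)}$. Therefore
$$\mathrm{def}_J(z)\le\|\mathbf E\|+C\,\mathcal E^{1/(4\nu(t+1))}.$$
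Choose $K$ large, then $J$ large, and then $N$ large. By Lemma 4.2, (4) and Markov's inequality, the right side is at most $\varepsilon'$ with probability arbitrarily close to $1$, uniformly in $(W,f)$. Lemma 4.1, applied with $\varepsilon/2$, gives the claim. ∎

### 4.3 Generalization

The next corollary allows infinitely many templates per class. It covers noisy mixtures whenever the noise keeps the classes apart.

**Corollary 4.1.** Fix $\Gamma,F$, numbers $\varepsilon,\delta_0>0$, and $\beta>1-\frac\alpha2$. There are $M,q$ and, for all large $N$, a class $\mathcal H_N$ of at most $M$ MPNNs with the depth of Theorem 2.2, width at most $q$ and gain at most $N^\beta$, with the following property.

Let $\mathcal C_1,\dots,\mathcal C_\Gamma$ be any sets of graphon-signals at pairwise cut distance at least $\delta_0$. Draw a class $j$ and a template in $\mathcal C_j$ from any distribution, and then sample a graph. The empirical risk minimizer $\hat\Theta\in\mathcal H_N$ on $m$ independent examples satisfies
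$$\mathbb E\,R_{\exp}(\hat\Theta)\le\varepsilon+\sqrt{\frac{\log(2M)}{2m}} .$$

*Proof.* The map with coordinates $(1-\delta_\square(\cdot,\mathcal C_j)/\delta_0)_+$ has zero loss and is $1/\delta_0$-Lipschitz. By Lemma E.1 and the Arzelà–Ascoli theorem, the $1/\delta_0$-Lipschitz maps into $[0,1]^\Gamma$ have a finite $\varepsilon/4$-net. Apply Theorem 2.2 with accuracy $\varepsilon/4$ to each member of the net. One of the resulting networks has risk at most $\varepsilon$. Hoeffding's maximal inequality bounds the expected generalization error of this finite class by the stated term. ∎

### 4.4 Smaller Gains

**Proposition 4.1.** For every mixture of block models and every $\varepsilon>0$, MPNNs of fixed depth and width and of gain $O(\sqrt N)$ attain risk at most $\varepsilon$ for all large $N$.

The proof, in Appendix D.2, amplifies the fluctuations of the block sizes. The remaining positive statement follows from known separation results.

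**Proposition 4.2.** If no two templates are 1-WL equivalent, a single MPNN has risk tending to zero.

*Proof.* By Lemma E.2, and by running networks in parallel, some continuous MPNN has distinct pooled features on the templates. Choose a Lipschitz $\Upsilon$ that maps them to the standard basis vectors.

Let $f^{(t)}$ be the bounded continuous features. Given $X_v$, the sum $\frac1d\sum_{u\sim v}\Phi^t(f^{(t-1)}(X_v),f^{(t-1)}(X_u))$ has variance $O(1/d)$, and its mean is within $O(1/N)$ of the continuous aggregate. On tame graphs, each layer expands the average error over nodes by at most a constant factor. Hence $\mathbb E\frac1N\sum_v\|h_v^t-f^{(t)}(X_v)\|_\infty\to0$ for every $t$, and the claim follows. ∎

## 5 Conclusion

On graphs sampled from graphons, the 1-WL limitation of MPNNs is a limitation on their gain. It persists up to the square root of the number of nodes, and disappears completely at the square root of the number of edges. Beyond that point, networks of fixed size are universal, and cut-separated classes are learnable with a sample size independent of the graph size.

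Several questions remain. We do not characterize all solvable mixtures between the thresholds, or treat the critical exponents. Our widths grow rapidly with the accuracy, and we do not analyze gradient-based training. The dense construction needs edge probabilities bounded away from $1$. Finally, other aggregations, such as the maximum, may have different thresholds.

## A Outline of the Appendix

Appendix B proves Theorem 3.1, and Appendix C proves Theorem 2.3(2). Appendix D completes the constructions of Section 4. Appendix E states the results that we take from the literature.

## B Convergence Analysis

Throughout, the MPNN is normalized.

### B.1 Influence of One Variable

Let $\ell=\lceil\log_2(1/\rho)\rceil$. We generate $G$ from $\ell+2$ independent *sources*, each a family of independent variables.

- Each of the first $\ell$ sources gives every pair a coin with success probability $\rho^{1/\ell}\ge\frac12$.
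- The next source gives every pair $e$ a uniform variable $U_e\in[0,1]$.
- The last source consists of the latent points. We omit it if they are deterministic.

A pair $e=\{u,v\}$ is an edge if all its coins succeed and $U_e\le W(X_u,X_v)$.

Given a distinguished source, the *envelope* $H$ consists of the pairs whose coins in all other sources succeed. It does not depend on the distinguished source, and contains $G$ for every value of that source. It is an Erdős–Rényi graph with edge probability at most $2\rho$.

For a tame graph $H$, put $\mathbf K_H=\sum_{k=0}^{T+1}(\mathbf A_H/d)^k$. This symmetric matrix has row sums at most $C$.

**Lemma B.1.** Run the MPNN twice on the same subgraph of a tame graph $H$. In both runs, one node may have an additional leaf with the same prescribed features. Suppose that the signals at each node $w$ differ by at most $\varepsilon_w$. Suppose also that, in each layer, extra terms are added to the aggregates at $w$ and differ by at most $\varepsilon_w$. Then the features at $u$ differ by at most $C\sum_{k\le T}((\mathbf A_H/d)^k\varepsilon)_u$.

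*Proof.* The vectors $x^t$ of feature distances satisfy $x^0\le\varepsilon$ and $x^t\le5x^{t-1}+(\mathbf A_H/d)x^{t-1}+\varepsilon$. ∎

An edge that is present in only one run is an extra term of size at most $B/d$ at each endpoint. Consequently, changing variable $i$ of the distinguished source changes the features at $u$ by at most
$$c_H(u,i)=\begin{cases}\frac Cd\,\mathbb 1_{i\in H}\,\big(\mathbf K_H(u,w)+\mathbf K_H(u,w')\big),&i=\{w,w'\},\\[2pt] C\,\mathbf K_H(u,w),&i\text{ is the latent point of }w.\end{cases}$$
In the second case, we used Lemma B.1 with $\varepsilon=C(I+\mathbf A_H/d)\mathbf e_w$. Since $H$ has at most $2Nd$ edges,
$$\sum_i\Big(\frac1N\sum_uc_H(u,i)\Big)^2\le C\sigma^2.\tag{5}$$

### B.2 Fields

A *trajectory* is a sequence $y=(y^0,\dots,y^{T-1})$ of features bounded by $B$. A *field* $\mathsf S=(\mathsf S^1,\dots,\mathsf S^T)$ consists of continuous message-valued functions of $y$, where $\mathsf S^t$ depends only on $y^0,\dots,y^{t-1}$. Put
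$$\|\mathsf S\|_{(t)}=\max_{s\le t}\sup_y\|\mathsf S^s(y)\|_\infty,\qquad\|\mathsf S\|_{(0)}=0.$$
Let $\mathcal W_t$ be the $1$-Wasserstein distance between laws of random fields for this seminorm. We attach two fields to a node $u$.

- The *incoming field* $\mathsf S^t_{G,u}(y)$ is the aggregate received by $u$ in layer $t$ when the features of $u$ are overwritten by $y$.
- The *response* $\mathsf R^t_{G,u}(y)$ is the message sent by $u$ in layer $t$ to an additional leaf whose features are prescribed to be $y$.

Thus $\mathsf R^t_{G,u}(y)=\Phi^t(y^{t-1},z^{t-1})$, where $z^0=\mathbf f_u$ and
$$z^t=\Psi^t\big(z^{t-1},\ \mathsf S^t_{G,u}(z)+d^{-1}\Phi^t(z^{t-1},y^{t-1})\big).$$
Without the last summand, this recursion gives $h_u^t$. On tame graphs, both fields are $C$-Lipschitz in $y$. Hence, for nodes with equal signals,
$$\|\mathsf R_{G,u}-\mathsf R_{G',u'}\|_{(t)}\le C\|\mathsf S_{G,u}-\mathsf S_{G',u'}\|_{(t-1)},\qquad\|h^T_u-h^T_{u'}\|_\infty\le C\|\mathsf S_{G,u}-\mathsf S_{G',u'}\|_{(T)}.\tag{6}$$
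On a tree, the incoming field of the root is $1/d$ times the sum of the responses of the subtrees of its children.

### B.3 Making the Neighbors Independent

**Lemma B.2.** Let $g_u:\chi\to\{0,1\}$ be measurable, and put $Z_u(G)=g_u(X_u)\,\mathsf R_{G,u}$. Let $G_1,\dots,G_N$ be independent copies of $G$, latent points included. Let $b_u$ be Bernoulli$(\rho)$ variables, independent of each other and of the graphs. Then
$$\mathcal W_T\Big(\frac1d\sum_ub_uZ_u(G),\ \frac1d\sum_ub_uZ_u(G_u)\Big)\le C\sqrt q\,\sigma\log^3N.$$

*Proof.* We interpolate through joint laws of $(G_u)_u$, starting with all graphs equal. The sources are processed one at a time. For the current source, the indices $u$ are divided into groups. Members of a group share one copy of the source, and different groups have independent copies. A step splits every nonsingleton group into two nearly equal halves. After at most $(\ell+2)\lceil\log_2N\rceil\le C\log^2N$ steps, the graphs are independent. It suffices to bound the cost of one step by $C\sigma\sqrt{q\log N}$.

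Condition on $b$ and on all copies of the other sources. This fixes the envelope $H_u$ of every $G_u$. Consider a group $V=V_1\cup V_2$ with shared copy $\omega$. For $j=1,2$, the field
$$Y_j(\omega)=\frac1d\sum_{u\in V_j}b_uZ_u(G_u)$$
changes by at most
$$c_j(i)=\frac1d\sum_{u\in V_j}b_u\,c_{H_u}(u,i)$$
when $\omega_i$ changes. The factor $g_u(X_u)$ is covered because $\mathbf K_{H_u}(u,u)\ge1$.

Let $I=\{i:c_1(i)\le c_2(i)\}$, and let $\omega'$ be a fresh copy of $\omega$. Define $\omega^1$ to equal $\omega'$ on $I$ and $\omega$ elsewhere. Define $\omega^2$ in the opposite way. Then $\omega^1$ and $\omega^2$ are independent copies of the source, so this realizes the split. Each half keeps the variables that influence it more.

Put $s_V^2=\sum_ic_1(i)c_2(i)$. Given $(\omega_i)_{i\notin I}$, each coordinate of $Y_1(\omega)-Y_1(\omega^1)$ at a fixed trajectory is centered. The squares of its bounded differences sum to at most $2\sum_{i\in I}c_1(i)^2\le2s_V^2$. The same holds for $Y_2$, with $I$ and its complement exchanged.

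The trajectories have a $1/N$-net of size at most $(3BN)^{Tq}$. McDiarmid's inequality on this net, and the Lipschitz continuity of the responses, give
$$\mathbb E_{\omega,\omega'}\|Y_j(\omega)-Y_j(\omega^j)\|_{(T)}\le Cs_V\sqrt{q\log N}+\frac C{Nd}\sum_{u\in V}b_u.\tag{7}$$

To bound $s_V$, fix $u\ne u'$ and write $(H,H')=(H_u,H_{u'})$. The law of this pair is invariant under simultaneous relabeling of the nodes. By the Cauchy–Schwarz inequality and (5),
$$\mathbb E\sum_ic_H(u,i)\,c_{H'}(u',i)=\frac1{N(N-1)}\,\mathbb E\sum_i\sum_{v\ne v'}c_H(v,i)\,c_{H'}(v',i)\le C\sigma^2 .$$
Since $V_1$ and $V_2$ are disjoint and $\mathbb E\,b_ub_{u'}=\rho^2$, we obtain $\mathbb E\,s_V\le C\sigma|V|/N$. Summing (7) over the groups bounds the cost of the step by $C\sigma\sqrt{q\log N}+C/N$. ∎

### B.4 Proof of Theorem 3.1

Let $e_t$ be the supremum, over $v$ and $x$, of the distance $\mathcal W_t$ between $\mathsf S_{G,v}$ given $X_v=x$ and the incoming field of the root of $\mathcal T(x)$. Then $e_0=0$.

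Fix $v$ and $X_v=x$. For $u\neq v$, let $b_u$ indicate that all coins of $\{u,v\}$ succeed, and put $g_u(x')=\mathbb 1[U_{\{u,v\}}\le W(x,x')]$. Thus $u\sim v$ exactly when $b_ug_u(X_u)=1$. Draw $b_v$ and $g_v$ afresh with the same law.

Obtain $G'$ from $G$ by redrawing the latent point of $v$ and all variables of pairs that contain $v$. Call the new coin indicators $b'_u$. Then $G'$ is a copy of the unconditioned graph and is independent of $(b,g)$.

For a neighbor $u$ of $v$, compare its message in $\mathsf S_{G,v}(y)$ with $\mathsf R_{G',u}(y)$. Both come from runs on $H=G-v$ with the leaf $y$ attached at $u$. The extra terms at $w$ differ by at most $\frac Bd(b_w\mathbb 1_{w\ne u}+b'_w)$, for every $y$. As $H$ is independent of $b$ and $b'$, Lemma B.1 gives
$$\mathbb E\Big\|\mathsf S_{G,v}-\frac1d\sum_ub_uZ_u(G')\Big\|_{(T)}\le\frac{B\rho}d+\frac{C\rho^2}{d^2}\,\mathbb E\sum_{u,w}\mathbf K_H(u,w)\le\frac CN .$$
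The term $B\rho/d$ accounts for $u=v$.

Next apply Lemma B.2 conditionally on $g$. The graphs $G_u$ are now independent. Given the latent point $x_u$ of $u$ in $G_u$, replace $\mathsf R_{G_u,u}$ by the response of an independent tree $\mathcal T(x_u)$. By (6), and since $\mathbb E\sum_ub_u=d$, this costs at most $Ce_{t-1}$ in $\mathcal W_t$. The resulting sum is the incoming field of $\mathcal T(x)$. Hence
$$e_t\le Ce_{t-1}+C\sqrt q\,\sigma\log^3N .$$
By (6), $\mathbb E\bar h(G)$ is within $C\sqrt q\,\sigma\log^3N$ of the centering term of the theorem.

Finally, the Efron–Stein inequality and (5), summed over the sources, bound the variance of each coordinate of $\bar h(G)$ by $C\sigma^2\log N$. Thus $\mathbb E\|\bar h-\mathbb E\bar h\|_\infty\le C\sigma\sqrt{q\log N}$. ∎

## C The Lower Bound on the Sphere

**Lemma C.1.** Let $r_1,\dots,r_N,r_*$ be vectors in a seminormed space, with $\|r_*\|\le B$ and $\|r_u-r_*\|\le\zeta$. Let $(a_u)$ and $(a'_u)$ be families of independent Bernoulli variables with means $p_u,p'_u\le\rho$. Put $\delta_u=p'_u-p_u$. The $1$-Wasserstein distance between $\sum a_ur_u$ and $\sum a'_ur_u$ is at most
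$$\zeta\sum_u|\delta_u|+B\Big|\sum_u\delta_u\Big|+B\Big(\frac\rho{1-\rho}\sum_u\delta_u^2\Big)^{1/2}.$$

*Proof.* By duality, it suffices to compare expectations of a $1$-Lipschitz function $\psi$. Interpolate the means linearly. At intermediate means $\tilde p_u$, write $Y=\sum\tilde a_ur_u$. The derivative of $\mathbb E\psi(Y)$ equals
$$\mathbb E\sum_u\delta_u\frac{1-\tilde a_u}{1-\tilde p_u}\big(\psi(Y+r_u)-\psi(Y)\big).$$
Replacing $\psi(Y+r_u)$ by $\psi(Y+r_*)$ costs at most $\zeta\sum|\delta_u|$. What remains is at most $B\,\mathbb E\big|\sum_u\delta_u\frac{1-\tilde a_u}{1-\tilde p_u}\big|$. This last sum has mean $\sum\delta_u$ and variance at most $\frac\rho{1-\rho}\sum\delta_u^2$. ∎

*Proof of Theorem 2.3(2).* Let $|\cdot|$ be the Euclidean norm, and put $\eta=N^{-1/2}\log N$.

**Step 1: coupling the latent samples.** The mean of a uniform sample on $\mathbb S^2$ has a uniform direction, independent of its length $\lambda$.

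The graphon $W_+$ is invariant under orthogonal maps of coordinates $1,3$ and under a sign change of coordinate $2$. Applying such a map to the whole sample does not change the conditional law of the graph. We can therefore bring the mean to the form $\lambda(\cos\vartheta,\sin\vartheta,0)$, with $\vartheta\in[0,\frac\pi2]$. Here $\sin\vartheta$ is the absolute value of one coordinate of a uniform direction, and so is uniform on $[0,1]$.

For $W_-$, we use orthogonal maps of coordinates $2,3$ and a sign change of coordinate $1$. Now $\cos\vartheta$ is uniform. The two angles thus have densities $\cos\vartheta$ and $\sin\vartheta$. We can couple the transformed samples so that their means agree with probability
$$\int_0^{\pi/2}\min\{\cos\vartheta,\sin\vartheta\}\,d\vartheta=2-\sqrt2 .$$

Since $\mathbb E\lambda^2=1/N$, we have $\lambda\le\eta$ with probability $1-o(1)$. By Lemma E.4, with probability $1-o(1)$, both empirical measures are within $\eta/2$ of the uniform measure in the $\infty$-Wasserstein distance. This property is invariant under orthogonal maps. Fix samples $(X_u)$ and $(X'_u)$ with all these properties, and let $\bar X$ be their common mean.

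**Step 2: matching the candidates.** Let $x^*$ be the reflection of $x$ in the third coordinate. Call $(x,x')$ *related* if $|x-x'|\le\eta$ or $|x-x'^*|\le\eta$. By the triangle inequality and Birkhoff's theorem, there are permutations $\pi_1,\pi_2$ with
$$|X_u-X'_{\pi_1u}|\le\eta,\qquad|X_u-(X'_{\pi_2u})^*|\le\eta\qquad\text{for all }u.$$
Note that $W_-(x',y')=W_+(x',y'^*)=W_+(x'^*,y')$. For a related pair $(x,x')$, take $\pi=\pi_2$ if $|x-x'|\le\eta$, and $\pi=\pi_1$ otherwise. Then all pairs $(X_u,X'_{\pi u})$ are related. The probabilities $p_u=\rho W_+(x,X_u)$ and $p'_u=\rho W_-(x',X'_{\pi u})$ satisfy
$$|p_u-p'_u|\le\rho\eta,\qquad\Big|\sum_u(p_u-p'_u)\Big|=\frac d2\,\big|(x_1-x_1')\bar X_1-(x_2-x_2')\bar X_2\big|\le d\eta^2.\tag{8}$$

**Step 3: comparing the trees.** Let $\mathcal T_+$ and $\mathcal T_-$ be the trees of Theorem 3.1 for these deterministic samples, and normalize the MPNN. In $\mathcal T_+$, each node has expected offspring $\frac d2(1+O(\eta))$. Outside a negligible event, all offspring numbers in the first $T$ generations are $\frac d2+O(\sqrt d\log N)$.

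Define $h_*^0=0$ and $h_*^t=\Psi^t(h_*^{t-1},\frac12\Phi^t(h_*^{t-1},h_*^{t-1}))$. By induction, the layer-$t$ features that affect the root are within $\zeta=Cd^{-1/2}\log N$ of $h_*^t$. This also holds with an arbitrary additional leaf, which contributes at most $B/d$. Thus the responses are within $\zeta$ of the field $y\mapsto(\Phi^t(y^{t-1},h_*^{t-1}))_t$.

Let $e_t$ be the supremum, over related pairs, of the distance $\mathcal W_t$ between the incoming fields of $\mathcal T_+(x)$ and $\mathcal T_-(x')$. These fields are $\frac1d\sum a_u\mathsf R_u$ and $\frac1d\sum a'_u\mathsf R'_u$. Here $a_u,a'_u$ have means $p_u,p'_u$, and $\mathsf R_u,\mathsf R'_u$ are responses of independent trees at $X_u$ and $X'_{\pi u}$.

By (6), replacing $\mathsf R'_u$ by $\mathsf R_u$ costs at most $Ce_{t-1}$. Condition on the $\mathsf R_u$, and apply Lemma C.1 with (8). This gives
$$e_t\le Ce_{t-1}+C\Big(\zeta\eta+\eta^2+\frac{\rho\eta}{\sqrt d}\Big)\le Ce_{t-1}+\frac{C\log^2N}{\sqrt{Nd}} .$$

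**Step 4: conclusion.** Match the roots by $\pi_1$ and use (6). The two centering terms of Theorem 3.1 differ by at most $Ce_T$. Apply that theorem to each deterministic sample. On an event of latent samples with probability at least $2-\sqrt2-o(1)$, we obtain
$$\mathbb E\big[\|\bar h(G_+)-\bar h(G_-)\|_\infty\ \big|\ X,X'\big]\le\frac{C\sqrt q\log^3N}{\sqrt{Nd}}.$$
On this event use Lemma 3.1 and (2), and elsewhere use that the loss is nonnegative. Each class has probability $\frac12$, and the claim follows. ∎

## D Analysis of the Constructions

### D.1 Proof of Lemma 4.2

Condition on the latent points, and put $\mathbf H=\mathbf M^{2t}$. The triangle inequality for the Schatten $2t$-norm gives
$$(\operatorname{tr}\mathbf H)^{1/(2t)}\le\|\mathbf P\|_{\mathrm F}+N^{1/(2t)}\|\mathbf E\|.$$
Since $\|\mathbf P\|_{\mathrm F}\le1$ and $d^t\ge\rho_0^tN$, this is bounded with probability at least $1-N^{-3}$. On tame graphs, $\operatorname{tr}\mathbf H\le CN$ and $Q_v\le C$. Hence
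$$\mathbb E(\operatorname{tr}\mathbf Q^2\mathbf H)^2\le C.\tag{9}$$

Let $n\in\mathbb Z^N$ have at most four nonzero entries, each of modulus at most $2K$, and suppose $n_w\ne0$. Let $Y$ be a product of at most four factors $Q_u$, including $Q_w$, and at most two entries of $\mathbf H$. We claim that
$$\big|\mathbb E\,Ye^{\mathrm i\theta\sum_un_uD_u}\big|\le CN^{-5}.\tag{10}$$

If $\mathbb ED_w<dN^{-\kappa}$, then $D_w\le2dN^{-\kappa}$ outside a negligible event. Thus $Y\le CN^{-\kappa\nu}\le CN^{-5}$.

Otherwise, expand $Y$ into at most $N^{4\nu+4t}$ monomials in the edge indicators. Each has degree at most $4\nu+4t$ and coefficient at most $1$. Fix a monomial. The exponential is a product over pairs, so the expectation factorizes. Consider a pair $\{w,w'\}$ with $n_{w'}=0$ that does not occur in the monomial. If its edge probability is $p$, it contributes a factor of modulus
$$|1-p+pe^{\mathrm i\theta n_w}|\le e^{-p(1-p)(1-\cos\theta n_w)}\le e^{-(1-\rho)p\theta^2/4},$$
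where we used $\theta\to0$. The probabilities of these pairs sum to at least $dN^{-\kappa}-C$. All other factors have modulus at most $1$. Each monomial thus contributes at most $e^{-cN^\kappa}$ for some $c>0$. This proves (10).

Now
$$\|z_k\|_2^2=\sum_{u,v}Q_uQ_v\mathbf H_{uv}\,e^{\mathrm ik\theta(D_v-D_u)}.$$
The diagonal terms sum to $\operatorname{tr}\mathbf Q^2\mathbf H$. By (10), the other terms have total expectation $o(1)$. With (9), this gives the first bound.

The matrix $\Xi$ is Hermitian with zero diagonal. Therefore $\|\mathbf M^t\Xi\mathbf M^t\|_{\mathrm F}^2=\operatorname{tr}(\Xi\mathbf H\Xi\mathbf H)$ equals
$$\frac1{K^2}\sum_{k,l}\ \sum_{u\ne v,\ u'\ne v'}Q_uQ_vQ_{u'}Q_{v'}\,\mathbf H_{vu'}\mathbf H_{v'u}\,e^{\mathrm i\theta(k(D_u-D_v)+l(D_{u'}-D_{v'}))}.$$
The frequency vector vanishes only if $k=l$, $u'=v$ and $v'=u$. These terms sum to at most $(\operatorname{tr}\mathbf Q^2\mathbf H)^2/K$. By (10), the others have total expectation $O(1/N)$. Apply (9) again. ∎

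### D.2 Proof of Proposition 4.1

First consider one template. Regard $W$ as a matrix and $\mu$ as a vector of positive block masses. Put $\mathbf D=\mathrm{diag}(\mu)$, and let $\hat\mu$ be the vector of empirical block frequencies. A *color class* is a maximal set of blocks with the same 1-WL colors at all levels. We construct features that separate any two blocks with different rows of $W$.

**Step 1: computing the color classes.** The indicator vector of $\mathrm{col}_0$ is a Lipschitz function of the signal. Suppose all nodes hold the indicator vector of $\mathrm{col}_{s-1}$. With probability $1-o(1)$, all aggregates of these vectors are within $o(1)$ of their continuous values. There are finitely many such values, so a Lipschitz update that is constant near each of them outputs the indicator of $\mathrm{col}_s$ exactly. Refinement stabilizes after a bounded number of rounds. Thus a fixed MPNN gives every node its color class, with probability $1-o(1)$.

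**Step 2: removing the deterministic part.** Let $\psi_v$ depend only on the color class of $X_v$. Expand $(\mathbf M^j\psi)_v$ into walks, and group the walks by their pattern of repeated nodes. A pattern with $n$ nodes other than $v$ and $e$ distinct edges has $n\le e\le j$.

Given the latent points, with $X_v=i$, such a pattern contributes in expectation $d^{e-j}N^{n-e}$ times a polynomial in $\hat\mu$. The coefficients of this polynomial are within $O(1/N)$ of those of the homomorphism density of the pattern, rooted at $i$ and weighted by $\psi$ at the endpoint.

The prefactor is $1$ for the self-avoiding path, at most $1/d$ for other trees, and at most $1/N$ if there is a cycle. At $\hat\mu=\mu$, the density of a tree depends only on the color class of $i$, as one sees by integrating out leaves. Hence $\mathbb E[(\mathbf M^j\psi)_v\mid X]$ is a polynomial in $\hat\mu$ of bounded degree with two properties:

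- it converges coefficientwise to $((W\mathrm{diag}(\hat\mu))^j\psi)_i$;
- its value at $\mu$ is constant on color classes, up to $O(1/N)$.

Fix an integer $t>1/(1-\alpha)$. Define $r^0=\mathbf 1$ and $r^s=\mathbf Mr^{s-1}-\lambda^s$ for $s\le t$, where $\lambda^s$ is a deterministic function of the color class, depending on $N$. Write $\mathbb E[r^s_v\mid X]=p^s_{N,i}(\hat\mu)$ when $X_v=i$.

By the second property, we can choose bounded $\lambda^s$ successively so that $p^s_N(\mu)=O(1/N)$. By the first property, $\lambda^1\to W\mu$ and $\lambda^s\to0$ for $s\ge2$. Moreover, $p_N^s$ converges coefficientwise to $(W\mathrm{diag}(\hat\mu))^{s-1}W(\hat\mu-\mu)$. Taylor's formula and the central limit theorem yield
$$\sqrt N\,p^s_N(\hat\mu)\ \Rightarrow\ g^s=(W\mathbf D)^{s-1}W\zeta,\qquad\zeta\sim\mathcal N(0,\mathbf D-\mu\mu^\top).\tag{11}$$

**Step 3: removing the edge noise.** On tame graphs, changing one edge changes $\frac1N\sum_{X_v=i}r^s_v$ by $O(1/(Nd))$. Resampling a pair changes its indicator with probability at most $2\rho$. By the Efron–Stein inequality, the conditional variance of this sum is $O(1/(Nd))$. So (11) also holds for $\sqrt N$ times the vector of block averages of $r^s$.

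Let $\Pi_0$ be the projection onto vectors that are constant on blocks. Since $\lambda^s$ and the range of $\mathbf P$ are constant on blocks,
$$(I-\Pi_0)r^s=(I-\Pi_0)\mathbf Er^{s-1},\qquad\|r^s\|_2\le\|\mathbf E\|\,\|r^{s-1}\|_2+O_{\mathbb P}(N^{-1/2}).$$
As $d^t/N\to\infty$, it follows that $\|(I-\Pi_0)r^t\|_2=o_{\mathbb P}(N^{-1/2})$. Thus $\sqrt N\,r^t$ is within $o_{\mathbb P}(1)$ in $L^2$ of a block-constant vector whose values converge in law to $g^t$.

**Step 4: separating the blocks.** Let $i,j$ be in the same color class. Then $g^t_i-g^t_j=w^\top\zeta$, where $w=(W\mathbf D)^{t-1}W(\mathbf e_i-\mathbf e_j)$. We have
$$w^\top\mu=(\mathbf e_i-\mathbf e_j)^\top(W\mathbf D)^t\mathbf 1=0,$$
so the variance of $w^\top\zeta$ is $w^\top\mathbf Dw$. The matrix $W\mathbf D$ is diagonalizable. Hence $w=0$ implies $W(\mathbf e_i-\mathbf e_j)=0$. Almost surely, blocks with different rows therefore differ in color class or in $g^t$.

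Let $z$ consist of the signal, the color class indicator and $\sqrt N\,r^t$. For large fixed $J$ and large $N$, with probability arbitrarily close to $1$, the block averages of $z$ lie in $[-J+1,J-1]^n$, and those of blocks with different rows are more than $4/J$ apart. Outside a set of mass $o_{\mathbb P}(1)$, each part then contains only nodes with identical rows of $\mathbf W$. By (3), applied to the rows of $\mathbf W$, the defect is $o_{\mathbb P}(1)$ on this event. This remains true if further coordinates are appended to $z$.

Run the constructions for all templates in parallel. Apply Lemma 4.1 to the concatenated features, with a continuous $\tau$ that maps the $j$-th template to the $j$-th basis vector. The risk can be made arbitrarily small. One layer multiplies by $\sqrt N$, and all other maps have bounded constants, so the gain is $O(\sqrt N)$. ∎

## E Miscellaneous Results

We use the inequalities of Chernoff, Hoeffding, McDiarmid and Efron–Stein in their standard forms (Boucheron et al., 2013), together with the following results.

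**Lemma E.1** (Levie, 2023; Rauchwerger and Levie, 2025). For fixed $F$, the space of graphon-signals is compact under $\delta_\square$. If the weighted sample $(\mathbf W,\mathbf f)$ is viewed as a graphon-signal on $[N]$, then $\sup_{(W,f)}\mathbb E\,\delta_\square((W,f),(\mathbf W,\mathbf f))\to0$.

**Lemma E.2** (Böker et al., 2023; Rauchwerger et al., 2025). Two graphon-signals that are not 1-WL equivalent are separated by a continuous MPNN with Lipschitz maps.

**Lemma E.3** (Lei and Rinaldo, 2015, Theorem 5.2). Let a graph on $N$ nodes have independent edges with probabilities at most $d/N$, where $d\ge\log N$. For every $r>0$ there is $C_r$ such that $\|\mathbf A-\mathbb E\mathbf A\|\le C_r\sqrt d$ with probability at least $1-N^{-r}$.

We apply this conditionally on the latent points. The diagonal of $\mathbf P$ adds at most $1/N$ to $\|\mathbf E\|$.

**Lemma E.4** (García Trillos et al., 2020, Theorem 2). With probability $1-o(1)$, the empirical measure of $N$ independent uniform points on $\mathbb S^2$ is within $C(\log N)^{3/4}N^{-1/2}$ of the uniform measure in the $\infty$-Wasserstein distance.
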